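\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathscr G}
\newcommand{\hs}[1]{\| #1 \|_{\mathrm{HS}}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[L\'evy's equivalence for ordered products]{L\'evy's equivalence and maximal inequalities\\ for ordered products in metric semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khare and Rajaratnam proved L\'evy's equivalence and Ottaviani's maximal inequality for products of independent variables in a semigroup with a two-sided invariant metric. We determine how far these results extend when each new factor is inserted at a prescribed place in the product, instead of at its right end. Convergence in probability implies almost sure convergence in all separable metric semigroups exactly when the order of the factors satisfies Agnew's condition on rearrangements of series. In a compact connected non-abelian Lie group, it does so exactly when the order avoids some permutation pattern. For every order on $n$ factors and every $1\le p<\infty$, we find up to universal factors the best constant in the $L^p$ maximal inequality over all separable metric semigroups. Its largest value is of order $1+\log n/\max(p,\log\log n)$. We also construct a symmetric Poisson product in a complete separable metric group whose large-jump truncations converge in probability and are almost surely unbounded.
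\end{abstract}
\maketitle

\section{Introduction and main results}

Khare and Rajaratnam \cite{KR} carried several classical results on sums of independent random variables from Banach spaces to semigroups. In this paper we find the exact range of validity of two of them as the order of multiplication varies. We work in their setting.

\begin{definition}
A \emph{metric semigroup} is a semigroup $\G$ with a metric $d$ such that $d(ac,bc)=d(a,b)=d(ca,cb)$ for all $a,b,c\in\G$. A \emph{metric group} is a group with such a metric.
\end{definition}

All metric semigroups below are separable. An identity $1$ can always be adjoined isometrically \cite[\S2]{KR}. We do so when needed, and write $|g|:=d(1,g)$.

Let $\prec$ be a total order on $\N$ or on $[n]:=\{1,\dots,n\}$, and let $X_i$ be independent $\G$-valued random variables. For a finite set $A$ of indices, let $X_A$ be the product of the $X_i$, $i\in A$, written from left to right in $\prec$-increasing order, with $X_\emptyset=1$. Given $z_0,z_1\in\G$, set
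\begin{equation}\label{Edef}
S_k:=X_{[k]},\qquad U_n:=\max_{1\le k\le n}d(z_1,z_0S_k).
\end{equation}
Thus $X_k$ arrives at time $k$, and $\prec$ says where it is inserted. The usual order gives the products $X_1\cdots X_k$ of \cite{KR}. We ask (a)~for which orders convergence of $S_k$ in probability implies almost sure convergence, and (b)~by how much $U_n$ can exceed the individual variables $d(z_1,z_0S_k)$ in $L^p$.

\subsection{Motivations}

For the usual order, the implication in (a) is L\'evy's equivalence. It was proved for Banach spaces by It\^o and Nisio \cite{IN}, for complete separable metric groups by Tortrat \cite{To}, and for complete separable metric semigroups, along with a zero-one law, in \cite[Theorem 2.1]{KR}. In Lie groups, Maksimov \cite{Ma} and Liao \cite{Li} gave criteria of three-series type. Khare \cite{Kh} later showed that L\'evy's equivalence and the Ottaviani inequality need only a strong form of left invariance.

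This raises the question of what two-sided invariance adds. Its basic effect is that inserting $X_k$ \emph{anywhere} in a product moves the product by exactly $|X_k|$. So the steps of the process \eqref{Edef} have the same sizes for all orders, and in an abelian semigroup the process itself does not depend on the order. One might therefore expect the results of \cite{KR} to hold for every order.

Insertions also arise from truncation, a main tool in \cite[\S3]{KR}. As the truncation level varies, factors enter or leave the middle of the product. The same happens in the L\'evy--It\^o construction of a jump process, where jumps are added in order of size but multiplied in order of time. The works just cited add factors at one end of the product, and we know of no earlier treatment of (a) or (b) for general orders.

\subsection{Organization and results}

Section~\ref{Slevy} answers question (a), and Section~\ref{Smax} answers question (b). Our \textbf{first} result uses the following notions.

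\begin{definition}
An \emph{interval} of a set $A$ of indices is a $\prec$-convex subset of $A$. Now let $\prec$ be a total order on $\N$.
\begin{enumerate}
\item It is a \emph{L\'evy order} for $\G$ if, for all independent $X_i$ in $\G$, convergence of $S_k$ in probability to a $\G$-valued variable implies almost sure convergence.
\item It is an \emph{Agnew order} if there is $L$ such that every $[k]$ is a union of at most $L$ intervals of $\N$.
\item A \emph{pattern} is a total order $\prec_0$ on some $[r]$. The order $\prec$ \emph{contains} it if there are $i_1<\dots<i_r$ with $i_s\prec i_t\iff s\prec_0t$, and \emph{avoids} it otherwise.
\end{enumerate}
\end{definition}

For orders isomorphic to the usual one, (2) is Agnew's criterion \cite{Ag} for a rearrangement to preserve the sums of all convergent real series.

\begin{utheorem}\label{TA}
Let $\prec$ be a total order on $\N$.
\begin{enumerate}
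\item It is a L\'evy order for all separable metric semigroups if and only if it is an Agnew order. Moreover, there is a single complete separable metric group $\G_*$ in which, for every other order, some independent, symmetric, uniformly bounded $X_i$ have $S_k$ convergent in every $L^p$, $p<\infty$, and $\sup_k|S_k|=\infty$ almost surely.
\item Let $\G$ be a compact connected non-abelian Lie group. Then $\prec$ is a L\'evy order for $\G$ if and only if it avoids some pattern.
\item The probability that $S_k$ converges is $0$ or $1$, for all independent sequences in all complete separable metric semigroups, if and only if no index has both infinitely many $\prec$-predecessors and infinitely many $\prec$-successors.
\end{enumerate}
\end{utheorem}

Here symmetric means that $X_i^{-1}$ has the law of $X_i$. The three conditions are distinct. The order $1\prec3\prec5\prec\cdots\prec2\prec4\prec\cdots$ satisfies the first but not the third. Next, fill consecutive stretches of $2,4,6,\dots$ places, each first in its odd and then in its even places, from left to right. This order avoids the pattern $3\prec_02\prec_01$ but is not an Agnew order. Finally, any enumeration of the dyadic rationals contains all patterns, so it is not a L\'evy order even for $\mathrm{SO}(3)$.

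Our \textbf{second} result is quantitative. For an order on $[n]$ and $1\le p<\infty$, let $C_p(\prec)$ be the least constant such that
\begin{equation}\label{Emax}
\|U_n\|_p\le C_p(\prec)\max_{1\le k\le n}\|d(z_1,z_0S_k)\|_p
\end{equation}
for all $\G$, $z_0$, $z_1$ and independent $X_i$. For the usual order, \eqref{Emax} is the moment form of Ottaviani's inequality.

\begin{definition}\label{Dwindow}
A \emph{window} is a set of times $(s,t]=\{s+1,\dots,t\}$. It is \emph{$K$-interlaced} if there are $k$ and
\[
i_1\prec j_1\prec i_2\prec j_2\prec\dots\prec i_K\prec j_K,\qquad i_l\in(s,k],\quad j_l\in(k,t].
\]
Let $N_K$ be the largest number of disjoint $K$-interlaced windows in $[n]$, and put
\[
\kappa_p(\prec):=\min\{K\ge1:\ N_K<(e^pK)^K\}.
\]
\end{definition}

\begin{utheorem}\label{TB}
For every total order on $[n]$ and every $1\le p<\infty$,
\[
\kappa_p(\prec)/50\ \le\ C_p(\prec)\ \le\ 7000\,\kappa_p(\prec).
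\]
The lower bound holds already for symmetric variables in countable metric groups. For $n\ge3$, up to universal factors,
\[
\max_\prec C_p(\prec)\ \approx\ 1+\frac{\log n}{\max(p,\log\log n)}.
\]
\end{utheorem}

The usual order has $N_2=0$, so $\kappa_p\le2$. At the other extreme, the last fraction is the growth rate $q/\max(p,\log q)$ in the moment comparison of \cite{KR}, evaluated at $q=\log n$. Proposition~\ref{Pworst} shows that for $p=1$ permutation groups attain the worst case, while compact connected non-abelian Lie groups lose $\sqrt{\log n}$. For a third result, on the L\'evy--It\^o construction, see Theorem~\ref{Tito}.

\section{L\'evy's equivalence for ordered products}\label{Slevy}

In this section we prove Theorem~\ref{TA}. We first reduce L\'evy's equivalence to a maximal inequality, and then treat the three parts in turn.

\subsection{From maximal inequalities to almost sure convergence}

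Let $(X_i')$ be an independent copy of $(X_i)$, and define
\[
\Delta(A):=d(X_A,X'_A),\qquad D_t:=\max\{\Delta(I):I\text{ is an interval of }[t]\}.
\]
The second part of the next lemma is L\'evy's reflection argument, with an exchange of the two copies in place of a change of sign.

\begin{lemma}\label{Lbasic}
The following hold for every order.
\begin{enumerate}
\item If all of $A$ precedes all of $B$, then each of $\Delta(A)$, $\Delta(B)$, $\Delta(A\cup B)$ is at most the sum of the other two.
\item $\PP(D_t>4u)\le2\PP(d(z_1,z_0S_t)>u)$ for $u>0$. Hence $\|D_t\|_p\le8\|d(z_1,z_0S_t)\|_p$ for $p\ge1$.
\item $d(z_1,z_0S_k)\le\E\,d(z_1,z_0S_k)+\E[\Delta([k])\mid(X_i)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers in (1) are the mutual distances of $X_AX_B$, $X'_AX_B$ and $X'_AX'_B$.

If $D_t>4u$, then by (1) some initial interval of $[t]$ has $\Delta>2u$. Let $E_J$ be the event that $J$ is the shortest such interval. Exchanging $X_i$ and $X_i'$ for all $i\in J$ preserves the joint law and the event $E_J$. It also exchanges the points $z_0X_JX_{[t]\setminus J}=z_0S_t$ and $z_0X'_JX_{[t]\setminus J}$. On $E_J$ these are more than $2u$ apart, so one of them is more than $u$ from $z_1$. Thus $\PP(E_J)\le2\PP(E_J,\ d(z_1,z_0S_t)>u)$, and summing over $J$ gives (2).

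For (3), integrate $d(z_1,z_0S_k)\le d(z_1,z_0X'_{[k]})+\Delta([k])$ over $(X'_i)$.
\end{proof}

For a general order, $d(S_m,S_k)$ with $k>m$ still depends on $X_1,\dots,X_m$. The passage to almost sure convergence therefore needs an equicontinuity argument.

\begin{prop}\label{Preduce}
Let $\G$ have an identity and a bounded metric, and let $\prec$ be an order on $\N$. Suppose there is $C$ such that
\begin{equation}\label{Eend}
\E\max_{k\le n}\Delta([k])\le C\,\E\,d(z,S_n)
\end{equation}
for all $n$, all $z\in\G$ and all independent sequences. Then $\prec$ is a L\'evy order for $\G$.
\end{prop}

\begin{proof}
Let $S_k\to S$ in probability, hence in $L^1$. Fix $m$, and let $\nu$ be the law of $(X_1,\dots,X_m)$. Write $\E_x$ for expectation when these variables are replaced by the constants $x\in\G^m$, and set $F_k(x):=\E_x\,d(S_m,S_k)$ for $k\ge m$.

Each $F_k$ is $2$-Lipschitz for the sum metric on $\G^m$, and $\|F_k-F_l\|_{L^1(\nu)}\le\E\,d(S_k,S_l)$. If $x$ is in the support of $\nu$, averaging over the ball $B(x,\epsilon)$ gives
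\[
|F_k(x)-F_l(x)|\le4\epsilon+\frac{\E\,d(S_k,S_l)}{\nu(B(x,\epsilon))}.
\]
So $F_k$ converges on the support, which has full measure by separability. The limit $F$ satisfies $\int F\,d\nu=\E\,d(S_m,S)$.

Apply \eqref{Eend} to the sequence that begins with the constants $x$, with $z$ the corresponding value of $S_m$. Letting $n\to\infty$ gives $\E_x\sup_k\Delta([k])\le CF(x)$. By Lemma~\ref{Lbasic}(3),
\[
\E_x\limsup_kd(S_m,S_k)\le(1+C)F(x).
\]
Integrating over $x$ yields $\E\limsup_kd(S_k,S)\le(2+C)\,\E\,d(S_m,S)$. Now let $m\to\infty$.
\end{proof}

\subsection{An extremal metric group}

We need a group in which a long product can be made short by inserting further letters. Let
\[
H:=\langle a,b,c\mid ab=ba\rangle=\mathbb Z^2*\mathbb Z.
\]
Let $T$ be the set of elements whose free product normal form has no syllable $a^ib^j$ with $|i|\ge2$. It is closed under inverses, and it contains $a$ and the subgroup $\langle b,c\rangle$. Let $|g|$ be the least $r\ge0$ such that $g$ is a product of $r$ conjugates of elements of $T$. Then $d(g,h):=|g^{-1}h|$ makes $H$ a countable metric group.

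Bounding such a norm from below by a quasimorphism is a standard device \cite{BIP}. The one we use is a homomorphism minus one of Rolli's quasimorphisms \cite[\S4]{Ro}.

\begin{lemma}\label{Lqm}
$|a^K|\ge K/3$ for all $K\ge1$.
\end{lemma}

\begin{proof}
Let $\phi(g)$ be the sum of $i-\sgn i$ over the syllables $a^ib^j$ of $g$. Then $\phi(g^{-1})=-\phi(g)$, and $\phi=0$ on $T$. When two normal forms are multiplied, inverse syllables cancel in pairs, and then at most one pair merges. Since $|\sgn(i+i')-\sgn i-\sgn i'|\le1$, we get $|\phi(gh)-\phi(g)-\phi(h)|\le1$. So $|\phi|\le2$ on conjugates of elements of $T$, and $|\phi|\le3r-1$ on products of $r\ge1$ of them. Finally, $\phi(a^K)=K-1$.
\end{proof}

\begin{lemma}\label{Lgadget}
Let $(s,t]$ be $K$-interlaced and $0<\rho\le1/2$. There are independent symmetric $H$-valued variables $Y_i$, with $|Y_i|\le1$ and $Y_i=1$ for $i\notin(s,t]$, and a random variable $B\ge0$, such that:
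\begin{enumerate}
\item $|Y_{[t]}|\le1$, and $|Y_{[m]}|\le1+B$ for all $m$;
\item $\E(1+B)^p\le\exp(2^{p+1}K\rho)$ for all $p\ge1$;
\item $\PP(\max_m|Y_{[m]}|\ge K/3)\ge\rho^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k,i_l,j_l$ as in Definition~\ref{Dwindow}. Let $Y_{i_l}$ equal $a^{\pm1}$ with probability $\rho$ each, and $b^{\pm1}$ with probability $\frac12-\rho$ each. Let $Y_{j_l}$ equal $c^{\pm1}$ with probability $\frac12$ each, and let all other $Y_i$ be $1$. Let $B$ count the $Y_i$ equal to $a^{\pm1}$.

The word $Y_{[t]}=Y_{i_1}Y_{j_1}\cdots Y_{i_K}Y_{j_K}$ is in normal form, so it lies in $T$. Deleting the letters $a^{\pm1}$ from $Y_{[m]}$ moves it by at most $B$ and leaves an element of $\langle b,c\rangle$. This proves (1). Part (2) follows from $(1+B)^p\le2^{pB}$, since $B$ is binomial with parameters $K$ and $2\rho$. Finally, $Y_{[k]}=a^K$ with probability $\rho^K$, so Lemma~\ref{Lqm} gives (3).
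\end{proof}

For $w\in\N$, put $\omega_w:=(\log(w+2))^{-1/2}$ and $K_w:=\lceil(\log(w+2))^{2/3}\rceil$. Then
\begin{equation}\label{Eweights}
\omega_w\downarrow0,\qquad\omega_wK_w\to\infty,\qquad(2K_w)^{-K_w}=w^{-o(1)}.
\end{equation}
Define
\[
\G_*:=\{(g_w)\in H^\N:\ \omega_w|g_w|\to0\},\qquad|(g_w)|:=\max_w\omega_w|g_w|.
\]
As a $c_0$-sum of countable complete metric groups, this is a complete separable metric group.

\begin{proof}[Proof of Theorem~\ref{TA}(1)]
Suppose $\prec$ is an Agnew order with constant $L$. Adjoin an identity to $\G$ and replace $d$ by $\min(d,1)$. For $k\le n$, the set $[k]$ is a disjoint union of at most $L$ intervals of $[n]$, so $\Delta([k])\le LD_n$. By Lemma~\ref{Lbasic}(2), inequality \eqref{Eend} holds with $C=8L$, and Proposition~\ref{Preduce} applies.

Suppose instead that $\prec$ is not an Agnew order. We claim that for all $s$ and $K$, some window $(s,t]$ is $K$-interlaced. Indeed, for some $k$ the set $[k]$ contains at least $s+K+1$ intervals of $\N$ that are maximal in $[k]$. At least $K+1$ of them miss $[s]$. Choose $i_1\prec\dots\prec i_{K+1}$ from different such intervals. By maximality there is $j_l>k$ with $i_l\prec j_l\prec i_{l+1}$, which proves the claim.

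So we can partition $\N$ into consecutive windows, the $w$th of which is $K_w$-interlaced. Apply Lemma~\ref{Lgadget} independently in each, with $\rho=1/(2K_w)$, and denote the variable $B$ by $B_w$. For $i$ in the $w$th window, let $X_i\in\G_*$ have $Y_i$ in coordinate $w$ and $1$ elsewhere.

Each coordinate of $S_k$ is eventually constant, with a value of norm at most $1$ in $H$. These values define $S\in\G_*$. If $k$ lies in the $w$th window, then
\[
d(S_k,S)\le\omega_w(2+B_w),\qquad\E(1+B_w)^p\le\exp(2^p).
\]
Hence $S_k\to S$ in every $L^p$. On the other hand, the events that coordinate $w$ reaches norm $K_w/3$ are independent, and their probabilities are not summable by \eqref{Eweights}. Almost surely infinitely many of them occur. Since $\omega_wK_w\to\infty$, it follows that $\sup_k|S_k|=\infty$.
\end{proof}

\subsection{Compact Lie groups and pattern avoidance}

We begin with the unitary group $\mathrm U(\ell)$ and the metric $\hs{g-h}$. The joint law of $(X_i,X'_i)_i$ is unchanged if each pair is swapped according to an independent fair coin. To prove \eqref{Eend}, we may condition on the values before swapping. So in the next two lemmas, $x_i,y_i\in\mathrm U(\ell)$ are fixed, and the pairs $(X_i,X'_i)$ are independently $(x_i,y_i)$ or $(y_i,x_i)$ with equal probability. Lemma~\ref{Lbasic}(1) is deterministic and still applies. Put
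\[
V(A)^2:=\sum_{i\in A}\hs{x_i-y_i}^2,\qquad W(A):=\hs{X_A-\E X_A}.
\]

\begin{lemma}\label{Lunitary}
There is $C_\ell$ such that for all finite $A$, all $u>0$ and all $z\in\mathrm U(\ell)$:
\begin{enumerate}
\item $\PP(W(A)>uV(A))\le4\ell^2e^{-u^2/\ell^2}$, and $\|\Delta(A)\|_4\le C_\ell V(A)$;
\item $\min(V(A),1)\le C_\ell\,\E\hs{X_A-z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing the $i$th coin moves $X_A$ by $\hs{x_i-y_i}$. The bounded differences inequality \cite{Mc} therefore gives $\PP(|f-\E f|>v)\le2\exp(-2v^2/V(A)^2)$ for each of the $2\ell^2$ real coordinates $f$ of $X_A$. A union bound gives the tail estimate in (1). The moment estimate follows, since $X_A$ and $X'_A$ have the same law.

For (2), let $Y$ be any random unitary matrix, and let $s_j\in[0,1]$ be the singular values of $\E Y$. Its variance is $v(Y):=\E\hs{Y-\E Y}^2=\sum_j(1-s_j^2)$, so
\[
1-v(Y)\le|\det\E Y|^2\le e^{-v(Y)}.
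\]
By independence $\det\E X_A=\prod_{i\in A}\det\E X_i$, and $v(X_i)=\hs{x_i-y_i}^2/4$. Hence
\[
\|W(A)\|_2^2\ge1-e^{-V(A)^2/4}\ge\tfrac15\min(V(A),1)^2.
\]
By (1) and $W(A)\le2\sqrt\ell$, the norm $\|W(A)\|_4$ is at most a constant times $\min(V(A),1)$. H\"older's inequality $\|W\|_2^3\le\|W\|_1\|W\|_4^2$ now bounds $\min(V(A),1)$ by a constant times $\E W(A)$. Finally, $\E W(A)\le2\,\E\hs{X_A-z}$.
\end{proof}

Pattern avoidance enters through the theorem of Marcus and Tardos \cite{MT}: \emph{for each permutation matrix $P$ there is $\gamma\in\N$ such that every $M\times M$ zero-one matrix with more than $\gamma M$ ones has a submatrix that dominates $P$ entrywise.} We combine it with an induction in the style of M\'oricz \cite{Mo}.

\begin{lemma}\label{Lpattern}
Suppose $\prec$ avoids a pattern, and put $\Delta^*(A):=\max_k\Delta(A\cap[k])$. Then $\|\Delta^*(A)\|_4\le\Phi\,V(A)$ for all finite $A$, where $\Phi$ depends only on $\ell$ and the pattern.
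\end{lemma}

\begin{proof}
Let $\gamma$ be the Marcus--Tardos constant of the pattern, with rows recording time and columns recording position. Put $Q:=(2\gamma)^4$ and $\Phi:=8Q^2C_\ell+2\gamma$. We induct on the size of $A$, the case $V(A)=0$ being trivial.

Starting from the left of $A$, repeatedly cut off the shortest interval with $V^2>V(A)^2/Q$, as long as there is one. This happens at most $Q-1$ times. Separate the last point from each such interval. Together with the remainder, this partitions $A$ into at most $2Q$ intervals, which we call blocks. Each block $B$ is a singleton or satisfies $V(B)^2\le V(A)^2/Q$.

Put $t_0:=0$. As long as possible, let $t_j$ be the least $t$ such that $(t_{j-1},t]$ meets $\gamma+1$ blocks. This produces fewer than $2Q$ windows. Otherwise the incidence matrix of the first $2Q$ windows with the blocks, padded with zero columns to be square, would have $2Q(\gamma+1)$ ones. It would contain the permutation matrix of the pattern, and choosing one index from each of the corresponding cells would exhibit the pattern in $\prec$.

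Given $k$, let $t_j$ be the last of these times with $t_j\le k$. Then $B\cap[k]=B\cap[t_j]$ for all but at most $\gamma$ blocks. By Lemma~\ref{Lbasic}(1),
\[
\Delta^*(A)\le\sum_j\sum_B\Delta(B\cap[t_j])+\gamma\max_B\Delta^*(B).
\]
The double sum has $L^4$ norm at most $4Q^2C_\ell V(A)$. A singleton has $\Delta^*(B)\le V(A)$. The other blocks are proper subsets of $A$, so by induction the maximum over them has $L^4$ norm at most
\[
\Phi\Big(\sum_BV(B)^4\Big)^{1/4}\le\Phi\,Q^{-1/4}V(A)=\frac{\Phi}{2\gamma}V(A).
\]
Altogether, $\|\Delta^*(A)\|_4\le(4Q^2C_\ell+\gamma+\Phi/2)V(A)=\Phi V(A)$.
\end{proof}

For the converse, we use small deterministic insertions to change the signs of random factors that are already in place.

\begin{lemma}\label{Lflip}
Let $\G$ be a compact connected non-abelian Lie group with a bi-invariant Riemannian metric. There are $C,\delta>0$ such that for every $r\in\N$ there are $n\le r2^{r+1}$, an order on $[n]$, and independent variables with $\max_k\E|S_k|\le C/\sqrt r$ and $\max_k|S_k|\ge\delta$ everywhere.
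\end{lemma}

\begin{proof}
Any root of $\G$ gives a homomorphism $\mathrm{SU}(2)\to\G$ with kernel in $\{\pm I\}$. Let $x(\theta)$ and $y(\theta)$ be the images of $\operatorname{diag}(e^{i\theta},e^{-i\theta})$ and of the real rotation matrix of angle $\theta$. Both have norm $O(|\theta|)$, and
\[
y(\pi/2)\,x(\theta)\,y(-\pi/2)=x(-\theta),\qquad\delta:=|x(1)|>0.
\]

First write down $x(\varepsilon_1/r)\cdots x(\varepsilon_r/r)$, with independent uniform signs $\varepsilon_i$. Regard this word as $r$ segments of one letter each. To \emph{flip} a segment, extend it by $y(\pi/(2r))$ on the left and then by $y(-\pi/(2r))$ on the right, $r$ times in succession. This replaces its value $x(\pm\varepsilon_i/r)$ by the inverse. Perform $2^r-1$ flips, following a fixed Hamiltonian path in the cube $\{\pm1\}^r$. The total number of letters is $r+2r(2^r-1)\le r2^{r+1}$.

The product takes the value $x(r^{-1}\sum_i\sigma_i\varepsilon_i)$ for every $\sigma\in\{\pm1\}^r$, so at some time it equals $x(1)$. At any fixed time, at most one segment is partway through a flip. Its value is a conjugate of $x(\pm1/r)$ times at most one unmatched letter, so it has norm $O(1/r)$. Deleting it leaves $x(r^{-1}\sum\pm\varepsilon_i)$, with at most $r$ terms and deterministic signs. This has mean norm $O(1/\sqrt r)$.
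\end{proof}

The indices in $[m]$ divide the remaining indices into $m+1$ possibly empty intervals of $\N$. We call these the \emph{gaps} of $[m]$.

\begin{proof}[Proof of Theorem~\ref{TA}(2)]
Being a L\'evy order depends only on the topology of $\G$, and $\G$ embeds in some $\mathrm U(\ell)$. Suppose $\prec$ avoids a pattern. For two-point variables as above, Lemma~\ref{Lpattern} gives
\[
\E\max_{k\le n}\Delta([k])\le\min\big(\Phi V([n]),2\sqrt\ell\big).
\]
By Lemma~\ref{Lunitary}(2), this is at most a constant times $\E\hs{S_n-z}$. Removing the conditioning gives \eqref{Eend}, and Proposition~\ref{Preduce} applies.

Now suppose $\prec$ contains every pattern. Then for every $m$, each pattern occurs inside a single gap of $[m]$. To see this, find $m+1$ copies of the pattern lying one after another in $\prec$. The $\prec$-convex hull of one of them misses $[m]$.

Set $m_0:=0$. For $w\ge1$, choose a copy $A_w$ of the order from Lemma~\ref{Lflip} with $r=4^w$, inside one gap of $[m_{w-1}]$, and set $m_w:=\max A_w$. Place the variables of that lemma on the sets $A_w$, independently, and let all other $X_i$ be $1$. For $m_{w-1}\le k\le m_w$ we have $S_k=uX_{A_w\cap[k]}v$ with $uv=S_{m_{w-1}}$, so
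\[
d(S_{m_{w-1}},S_k)=|X_{A_w\cap[k]}|.
\]
This has mean at most $C2^{-w}$. Hence $(S_k)$ is Cauchy in $L^1$ and converges in probability. But for every $w$ and every outcome, the distance is at least $\delta$ for some such $k$. So $(S_k)$ converges nowhere.
\end{proof}

\subsection{The zero-one law}

\begin{proof}[Proof of Theorem~\ref{TA}(3)]
Suppose no index has infinitely many others on both sides. Then each $[m]$ has exactly one infinite gap $J$. For large $k$ we have $S_k=uX_{J\cap[k]}v$, where $u,v$ do not depend on $k$. So $(S_k)$ is Cauchy if and only if $(X_{J\cap[k]})$ is, and this event is determined by the $X_i$ with $i>m$. By completeness, convergence is a tail event, and Kolmogorov's zero-one law applies.

Otherwise, choose indices $i<l_1<r_1<l_2<r_2<\cdots$ with $l_j\prec i\prec r_j$. In $\mathrm{SO}(3)$, let $R(\theta)$ be the rotation by $\theta$ about the vertical axis, and let $g$ be a quarter turn about a horizontal axis. Put $X_{l_j}:=R(1/j)$ and $X_{r_j}:=R(-1/j)$. Let $X_i$ be $1$ or $g$ with equal probability, and let all other factors be $1$. If $X_i=1$, then $S_k\to1$. If $X_i=g$, then $S_{r_j}=R(h_j)gR(-h_j)$ with $h_j=1+\frac12+\dots+\frac1j$. This diverges, because every angle is a limit point of $(h_j)$ modulo $2\pi$. So $S_k$ converges with probability $1/2$.
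\end{proof}

\section{Measuring the loss in the maximal inequality}\label{Smax}

We now prove Theorem~\ref{TB}, and then turn to particular groups and to truncations.

\subsection{An upper bound of Hoffmann-J{\o}rgensen type}

The plan is to assemble every word $S_k$ from about $\kappa_p$ subwords of a short list of words $S_{t_j}$. Each word on the list is controlled by the following lemma. Its first part is a form of the Poisson-type tail bound of Klass and Nowicki \cite{KN}; see also \cite{HM,KR3}. We include a proof of the version we need.

Fix $\alpha>0$, and call an interval $I$ of $[t]$ \emph{heavy} if $\Delta(I)>\alpha$. Let $R_t$ be the largest number of disjoint heavy intervals of $[t]$, with $R_0=0$. Put $Z_i:=\Delta(\{i\})\mathbf 1_{\Delta(\{i\})>\alpha}$.

\begin{lemma}\label{Lheavy}
With this notation:
\begin{enumerate}
\item If $\PP(D_t>\alpha)\le\theta$ with $0<\theta\le\frac12$, then $\sum_{i\le t}\PP(Z_i>0)\le2\theta$, and $\PP(R_t\ge2r)\le(8\theta/r)^r$ for all $r\in\N$.
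\item For disjoint intervals $I_1,\dots,I_q$ of $[t]$,
\[
\sum_j\Delta(I_j)\le q\alpha+2\alpha R_t+\sum_j\sum_{i\in I_j}Z_i.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(B)$ be the probability that the interval $B$ contains a heavy interval. For disjoint intervals $B_j$, independence gives $1-\theta\le\prod_j(1-h(B_j))$, so $\sum_jh(B_j)\le2\theta$. Taking singletons proves the first claim.

Starting from the left of $[t]$, repeatedly cut off the shortest interval with $h>2\theta/r$. This happens at most $r-1$ times. Deleting the last point of each leaves $r$ possibly empty intervals $B_1,\dots,B_r$ with $h(B_l)\le2\theta/r$. If $R_t\ge2r$, then at least $r$ disjoint heavy intervals miss the deleted points.

An interval $B$ contains $j$ disjoint heavy intervals with probability at most $h(B)^j$. This follows by induction: stop at the first point that completes a heavy interval, and note that the later variables are independent of the earlier ones. There are at most $4^r$ ways to distribute $r$ heavy intervals among $B_1,\dots,B_r$, and each has probability at most $(2\theta/r)^r$. This proves (1).

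For (2), cut each $I_j$ from the left into shortest heavy intervals, followed by a remainder that is not heavy. There are at most $R_t$ heavy pieces in all. A piece ending at $i$ has $\Delta\le\alpha+\Delta(\{i\})\le2\alpha+Z_i$. Now apply Lemma~\ref{Lbasic}(1).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{TB}]
Put $K:=\kappa_p(\prec)$ and $m:=\max_k\|d(z_1,z_0S_k)\|_p$. We may assume $0<m<\infty$. Take $\alpha:=64em$ and $\theta:=e^{-p}/8$. By Lemma~\ref{Lbasic}(2) and Markov's inequality, $\PP(D_t>\alpha)\le2(16e)^{-p}\le\theta$. Hence
\begin{equation}\label{ER}
\PP(R_t\ge2r)\le(e^pr)^{-r}\qquad(t\le n,\ r\in\N).
\end{equation}

\emph{Step 1: large steps.} Let $Z:=\sum_{i\le n}Z_i$, and let $\nu_i$ count the $j\ne i$ with $Z_j>0$. Then
\[
Z^p\le\sum_iZ_i^p(1+\nu_i)^{p-1}\le\sum_iZ_i^p2^{p\nu_i}.
\]
The variable $\nu_i$ is independent of $Z_i$. Moreover $\E2^{p\nu_i}\le\exp(2^{p+1}\theta)\le e^{1/4}$ and $\PP(\nu_i=0)\ge7/8$. Therefore
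\[
\E Z^p\le\tfrac87e^{1/4}\,\E\sum_iZ_i^p\mathbf 1_{\nu_i=0}\le2\,\E D_n^p,
\]
since at most one term of the last sum is nonzero. Thus $\|Z\|_p\le16m$.

\emph{Step 2: the list of words.} Put $t_0:=0$. While $t_{j-1}<n$, let $t_j$ be the least $t\le n$ for which $(t_{j-1},t]$ is $K$-interlaced, or $n$ if there is none. This gives at most $N_K+1\le2(e^pK)^K$ windows. None is $(K+1)$-interlaced, since discarding one pair $(i_l,j_l)$ would then show that $(t_{j-1},t_j-1]$ is $K$-interlaced.

Let $R:=\max_jR_{t_j}$. By \eqref{ER} and a union bound, $\PP(R\ge2(K+l))\le2e^{-pl}$ for all integers $l\ge0$. Since $R\le2K+2\sum_{l\ge0}\mathbf 1_{R\ge2(K+l)}$, we get
\[
\|R\|_p\le2K+4\sum_{l\ge0}e^{-l}\le9K.
\]

\emph{Step 3: assembly.} Let $k$ lie in the window $(s,t]=(t_{j-1},t_j]$. Colour $(s,k]$ red and $(k,t]$ blue. Read in the order $\prec$, the coloured indices form at most $2K+2$ runs of one colour, because the window is not $(K+1)$-interlaced. So $[t]$ splits into at most $2K+2$ intervals $I$, none containing both colours. If $I$ has no blue index, then $I\cap[k]=I$ is an interval of $[t]$. If $I$ has no red index, then $I\cap[k]=I\cap[s]$ is an interval of $[s]$. Lemma~\ref{Lbasic}(1) and Lemma~\ref{Lheavy}(2), applied at the times $s$ and $t$, give
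\[
\max_k\Delta([k])\le(2K+2)\alpha+4\alpha R+Z.
\]
By Lemma~\ref{Lbasic}(3) and Jensen's inequality,
\[
\|U_n\|_p\le m+\big\|\max_k\Delta([k])\big\|_p\le17m+40K\alpha\le7000Km.\qedhere
\]
\end{proof}

\subsection{Lower bounds and the worst orders}

\begin{proof}[Completion of the proof of Theorem~\ref{TB}]
Clearly $C_p(\prec)\ge1$, so assume $K:=\kappa_p(\prec)-1\ge1$. There are $N\ge(e^pK)^K$ disjoint $K$-interlaced windows. Work in $H^N$ with the maximum metric and $z_0=z_1=1$. Apply Lemma~\ref{Lgadget} with $\rho=e^{-p}/K$ independently in each window, using a separate coordinate for each. Let $X_i=1$ outside the windows.

At any time, all coordinates except that of the current window have norm at most $1$. Hence
\[
\max_k\big\|\,|S_k|\,\big\|_p\le\exp\big(2(2/e)^p/p\big)\le e^{4/e}<4.4.
\]
Since $N\rho^K\ge1$, with probability at least $1-1/e$ some coordinate reaches norm $K/3$. So $\|U_n\|_p\ge K/5$, and $C_p(\prec)\ge K/22\ge\kappa_p(\prec)/50$.

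For each $K$, every order has $N_K\le\lfloor n/(2K)\rfloor$. Equality holds if consecutive windows of $2K$ times are each ordered as in Definition~\ref{Dwindow}. As $N_K$ is nonincreasing in $K$, it follows that $\max_\prec\kappa_p(\prec)$ is the least $K$ with $\lfloor n/(2K)\rfloor<(e^pK)^K$. Taking logarithms, this $K$ is bounded if $\log n\le p$, and otherwise satisfies $K(p+\log K)\approx\log n$. In both cases $K\approx1+\log n/\max(p,\log\log n)$.
\end{proof}

The loss also occurs in two classes of groups that motivated \cite{KR}. Let $C_1(n,\G)$ be the least constant for which \eqref{Emax} holds with $p=1$, for all orders on $[n]$, in the fixed group $\G$.

\begin{prop}\label{Pworst}
As $n\to\infty$:
\begin{enumerate}
\item $C_1(n,\G)\approx\sqrt{\log n}$, with constants depending on $\G$, if $\G$ is a compact connected non-abelian Lie group with a bi-invariant Riemannian metric;
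\item $C_1(n,\G)\approx\log n/\log\log n$ if $\G$ is the group of finitely supported permutations of $\N$, with $|g|$ the number of points moved by $g$.
\end{enumerate}
\end{prop}

\begin{proof}
Examples can be lengthened by adding factors equal to $1$. So Lemma~\ref{Lflip} with $r\approx\log n$ gives the lower bound in (1). For the upper bound, embed $\G$ in $\mathrm U(\ell)$, where the metric is bi-Lipschitz equivalent to $\hs{g-h}$. For two-point variables, Lemma~\ref{Lunitary}(1), a union bound and $\Delta\le2\sqrt\ell$ give
\[
\E\max_k\Delta([k])\le C\sqrt{\log n}\,\min(V([n]),1).
\]
Apply Lemma~\ref{Lunitary}(2) with $z=z_0^{-1}z_1$, remove the conditioning, and use Lemma~\ref{Lbasic}(3).

The upper bound in (2) follows from Theorem~\ref{TB}. For the lower bound, put $\tau_l:=(2l+1,\,2l+2)$ and $g_l:=(1,\,2l+1)(2,\,2l+2)$, so that $g_l\tau_lg_l=\tau_0$ for $l\ge1$. A \emph{round} first appends $\tau_1^{\delta_1},\dots,\tau_K^{\delta_K}$ on the right, where the $\delta_l$ are new independent Bernoulli variables of mean $1/K$. Then, for $l=1,\dots,K$, it inserts $g_l$ immediately on each side of $\tau_l^{\delta_l}$.

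After a round the product is $1$ or $\tau_0$. During a round $|S_k|\le6+2\sum_l\delta_l$, so $\E|S_k|\le8$. Perform $K^K$ rounds, using $3K^{K+1}$ factors. With probability at least $1-1/e$, some round has all $\delta_l=1$, and then $\max_k|S_k|\ge2K$. Take $K\approx\log n/\log\log n$.
\end{proof}

\subsection{Truncations and the L\'evy--It\^o construction}

Let $\Lambda$ be a measure on $\G\setminus\{1\}$ that is finite outside every ball about $1$. Take a Poisson process of pairs (time, jump) on $[0,1]\times\G$ with intensity $dt\otimes\Lambda$. Let $P_\epsilon$ be the product, in time order, of the jumps of norm greater than $\epsilon$. If $\G$ is abelian, L\'evy's equivalence turns convergence of $P_\epsilon$ in probability into almost sure convergence along every sequence $\epsilon\downarrow0$. Our last result shows that this step fails in general metric groups, even for symmetric jumps.

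\begin{theorem}\label{Tito}
There is a symmetric measure $\Lambda$ on $\G_*$ as above such that $P_\epsilon$ converges in probability as $\epsilon\downarrow0$, while $\limsup_{\epsilon\downarrow0}|P_\epsilon|=\infty$ almost surely.
\end{theorem}

\begin{proof}
Let $\xi_w\in\G_*$ have $c$ in coordinate $2w-1$ and $a$ in coordinate $2w$. Let $\eta_w$ have $c$ in coordinate $2w$. All other coordinates are $1$, so $|\xi_w|=\omega_{2w-1}$ and $|\eta_w|=\omega_{2w}$. Let $\Lambda$ give mass $1/2$ to each of $\xi_w^{\pm1}$ and mass $\lambda_w$ to each of $\eta_w^{\pm1}$. The number $B_w$ of jumps $\xi_w^{\pm1}$ is Poisson with mean $1$.

Given the times of these jumps, the total exponent of the $\eta_w$-jumps between two consecutive ones is a difference of independent Poisson variables with means proportional to $\lambda_w$. By dominated convergence, we can choose $\lambda_w$ so large that all these exponents are nonzero with probability at least $1-2^{-w}$.

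Let $P(v)\in H$ be the time-ordered product, in coordinate $v$, of the finitely many jumps affecting that coordinate. Then $P(2w-1)\in T$ always, and $P(2w)\in T$ on the event just described. By the Borel--Cantelli lemma, $P:=(P(v))_v$ lies in $\G_*$ almost surely.

Suppose $\omega_{2w+1}\le\epsilon<\omega_{2w-1}$. Then $P_\epsilon$ agrees with $P$ in the coordinates below $2w$, and equals $1$ in those above $2w$. Its coordinate $2w$ is either $P(2w)$ or $a^j$ with $|j|\le B_w$. Hence
\[
d(P_\epsilon,P)\le\omega_{2w}B_w+\sup_{v\ge2w}\omega_v|P(v)|,
\]
which tends to $0$ in probability.

For $\epsilon=\omega_{2w}$, the jumps $\xi_w^{\pm1}$ are present and the jumps $\eta_w^{\pm1}$ are not. With $K=K_{2w}$, coordinate $2w$ then equals $a^K$ with probability at least $e^{-1}2^{-K}/K!\ge e^{-1}(2K)^{-K}$. These events are independent for different $w$, and by \eqref{Eweights} infinitely many occur almost surely. On each of them, Lemma~\ref{Lqm} gives $|P_\epsilon|\ge\omega_{2w}K_{2w}/3$, which tends to infinity.
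\end{proof}

\begin{thebibliography}{99}

\bibitem{Ag} R.~P. Agnew, \emph{Permutations preserving convergence of series}, Proc. Amer. Math. Soc. \textbf{6} (1955), 563--564.

\bibitem{BIP} D.~Burago, S.~Ivanov and L.~Polterovich, \emph{Conjugation-invariant norms on groups of geometric origin}, Adv. Stud. Pure Math. \textbf{52} (2008), 221--250.

\bibitem{HM} P.~Hitczenko and S.~J. Montgomery-Smith, \emph{Measuring the magnitude of sums of independent random variables}, Ann. Probab. \textbf{29} (2001), 447--466.

\bibitem{IN} K.~It\^o and M.~Nisio, \emph{On the convergence of sums of independent Banach space valued random variables}, Osaka J. Math. \textbf{5} (1968), 35--48.

\bibitem{Kh} A.~Khare, \emph{Probability inequalities for strongly left-invariant metric semigroups/monoids, including all Lie groups}, arXiv:2307.03125.

\bibitem{KR} A.~Khare and B.~Rajaratnam, \emph{Probability inequalities and tail estimates for metric semigroups}, arXiv:1506.02605.

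\bibitem{KR3} A.~Khare and B.~Rajaratnam, \emph{The Hoffmann-J{\o}rgensen inequality in metric semigroups}, Ann. Probab. \textbf{45} (2017), 4101--4111.

\bibitem{KN} M.~J. Klass and K.~Nowicki, \emph{An improvement of Hoffmann-J{\o}rgensen's inequality}, Ann. Probab. \textbf{28} (2000), 851--862.

\bibitem{Li} M.~Liao, \emph{A three-series theorem on Lie groups}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{52} (2016), 726--734.

\bibitem{Ma} V.~M. Maksimov, \emph{Three-series theorems for locally compact groups}, Math. USSR-Sb. \textbf{45} (1983), 225--241.

\bibitem{MT} A.~Marcus and G.~Tardos, \emph{Excluded permutation matrices and the Stanley--Wilf conjecture}, J. Combin. Theory Ser. A \textbf{107} (2004), 153--160.

\bibitem{Mc} C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics 1989, Cambridge Univ. Press, 148--188.

\bibitem{Mo} F.~M\'oricz, \emph{Moment inequalities and the strong laws of large numbers}, Z. Wahrsch. Verw. Gebiete \textbf{35} (1976), 299--314.

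\bibitem{Ro} P.~Rolli, \emph{Quasi-morphisms on free groups}, arXiv:0911.4234.

\bibitem{To} A.~Tortrat, \emph{Lois de probabilit\'e sur un espace topologique compl\`etement r\'egulier et produits infinis \`a termes ind\'ependants dans un groupe topologique}, Ann. Inst. H. Poincar\'e Sect. B \textbf{1} (1965), 217--237.

\end{thebibliography}
\end{document}
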